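\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\rms}[1]{[\![#1]\!]}

\begin{document}
\title{Near-Optimal Decentralized Learning over Lossy Links\\ without Headers or Per-Link Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When devices train a model over an unacknowledged broadcast channel, lost packets shift the network average. Soft-DSGD tolerates this with bare messages and no state for individual links, but its leading error term grows with data heterogeneity and mixing time. Known remedies store a vector for every link or attach a coefficient vector to every message. We show that neither is needed. Our method, Soft-Shift, broadcasts one bare vector per round and stores a constant number of vectors per device. For smooth non-convex objectives on $N$ devices, its expected squared gradient norm after $T$ rounds is $\mathcal O(\sigma\sqrt{L\Delta/(NT)})+\widetilde{\mathcal O}((\sqrt\Gamma+\chi)L\Delta/T)$, once $T$ exceeds a start-up period. Here $\Gamma$ is the condition number of the mean Laplacian and $\chi$ is a resistance that vanishes for reliable links. No uniform heterogeneity bound is assumed, and the first term does not depend on the network. In the worst case over networks with given $\Gamma$ and $\chi$, the rate is optimal up to one logarithm in the second term, even among zero-respecting methods with unlimited memory and message size.
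\end{abstract}

\section{Introduction}

Phones, vehicles and sensors collect data that are often too large or too sensitive to upload. Decentralized stochastic gradient descent (SGD) lets them fit a common model by alternating gradient steps with exchanges between neighbours \cite{lian}. Over reliable links the theory is essentially complete. For a mixing matrix whose Laplacian has condition number $\Gamma$, the optimal non-convex rate is $\sigma\sqrt{L\Delta/(NT)}+\sqrt\Gamma L\Delta/T$ up to logarithms, whatever the distribution of the data \cite{lu,yuan}. The methods that attain it need every exchange to preserve the network average exactly.

Wireless broadcast does not have this property. A packet can arrive in one direction and be lost in the other, and the sender does not learn which happened. Ye, Liang and Li \cite{ye} proposed Soft-DSGD for this setting. A receiver substitutes its own parameters for the missing ones, a rule studied for consensus in \cite{fagnani}. Their main theorem gives a rate of order $1/\sqrt{NT}$ under a uniform bound on heterogeneity, and both that bound and the mixing time enter the leading constant. Some such loss is inherent in the update: Morral, Bianchi and Fort \cite{morral} showed that mixing which is doubly stochastic only in expectation degrades the asymptotic covariance.

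Existing methods that repair the average use additional resources. Running sums \cite{hadjicostis}, their non-convex extensions \cite{kungurtsev,rfast}, ADMM-based tracking \cite{carnevale} and self-healing methods \cite{ridgley} all store a model-sized vector for each incoming link. In the network of \cite{ye}, where any device may hear any other, this can mean $N-1$ copies of the model per device. PULM \cite{pulm} avoids those copies, and converges exactly with deterministic gradients, by sending $N$ mixing coefficients along with the data. The coefficients must suffer the same losses as the data they describe, so each separately erasable packet would need its own.

In this paper, we keep the channel and the message format of Soft-DSGD, and its memory up to a constant factor, and improve its convergence theorem in three ways.
\begin{itemize}
\item The leading term becomes that of centralized mini-batch SGD, up to an absolute constant, and the uniform heterogeneity bound is dropped.
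\item The network enters only a term of order $1/T$ (up to a logarithm) and a start-up period, through the factor $\sqrt\Gamma+\chi$. Up to a constant, this factor is at most the mixing time in \cite{ye}, and it can be smaller by a factor of order $N$.
\item A lower bound shows that the dependence on $\sigma$, $\Gamma$ and $\chi$ is optimal.
\end{itemize}
To our knowledge, no earlier method attains the centralized leading term on this channel without per-link state or headers. The method does not compute an accurate average at each step. We exhibit a network on which linear gossip needs $\Omega(\sqrt N)$ rounds for one accurate average, while our method spends only logarithmically many communication rounds per step on average.

Several ingredients are borrowed. The inner loop is Nesterov's iteration \cite{nesterov}, whose behaviour under multiplicative noise and in randomized gossip is studied in \cite{vaswani,even}. Charging the drift of the average to the decrease of disagreement is due to Frasca and Hendrickx \cite{frasca}. The gradient shifts are those of DIANA \cite{diana}, and their periodic correction follows the pattern of SVRG and SPIDER \cite{svrg,spider}. What is new is that accelerated lossy averaging can be given relative variance $\mathcal O(1/N)$, and that this is just small enough to amortize a correction costing $N$ floods.

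Section \ref{sec:background} reviews the problem and the earlier theorem. Section \ref{sec:method} describes the method and Section \ref{sec:theory} analyses it. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Decentralized Optimization}\label{sec:background}

\subsection{The Problem and Soft-DSGD}
A network of $N\ge2$ devices minimizes $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, and only device $i$ can sample gradients of $f_i$. Rounds are synchronous. In each round a device may compute one stochastic gradient and broadcast one vector in $\mathbb R^d$. All devices start at $\mb x_0$, and $\Delta>0$ is an upper bound on $f(\mb x_0)-\inf f$.

Fix a round and a coordinate, and let $y_j$ be the value broadcast by device $j$. Put $m_{i,j}=1$ if device $i$ receives it and $m_{i,j}=0$ otherwise. The reliability matrix $\mb P$ has entries $p_{i,j}=\E m_{i,j}$, with $p_{i,i}=0$. Given weights $w_{i,j}\ge0$, device $i$ can accumulate the \emph{residual}
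\begin{equation}\label{eq:residual}
(\widetilde{\mb A}\mb y)_i=\sum_{j\ne i}w_{i,j}m_{i,j}(y_i-y_j)
\end{equation}
as packets arrive. Soft-DSGD follows each SGD step with the update $\mb y\leftarrow\mb y-\widetilde{\mb A}\mb y$.

The theorem of \cite{ye} assumes symmetric $\mb P$, a symmetric stochastic weight matrix, and $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. Let $\rho<1$ be the largest value of $\E\|\mb y-\widetilde{\mb A}\mb y\|^2$ over unit vectors $\mb y\perp\mb 1$, and put
\[
\tau=\frac1{1-\sqrt\rho},\qquad \kappa=2\max_i\sum_jw_{i,j}^2p_{i,j}(1-p_{i,j}).
\]
With smoothness $L$, gradient variance $\sigma^2$ and the best learning rate, its bound on the mean squared gradient norm has a leading term of order
\begin{equation}\label{eq:old}
\sqrt{\frac{L\Delta\,(\sigma^2+\kappa\tau\sigma^2+\kappa\tau^2\zeta^2)}{NT}} .
\end{equation}
It also contains terms of order $(\sqrt\rho\,\tau\zeta L\Delta/T)^{2/3}$ and $\tau L\Delta/T$.

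\subsection{Notation}
The matrix $\mb U\in\mathbb R^{N\times d}$ has the local vectors $\mb u_i$ as rows, and $\bar{\mb u}$ is their average. The same convention applies to other letters. We write $\bm\Pi=\mb I-\frac1N\mb 1\mb 1^T$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Constants hidden by $\mathcal O$ and $\Omega$ are absolute.

\section{Soft-Shift}\label{sec:method}

\subsection{Two Parameters of an Unreliable Network}
Choose weights such that $a_{i,j}:=w_{i,j}p_{i,j}$ is symmetric in $i,j$ and defines a connected graph. This covers the setting of \cite{ye} and also allows asymmetric $\mb P$. Then $\mb A=\E\widetilde{\mb A}$ is a graph Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Define the symmetric matrix $\mb Q$ by
\[
\mb y^T\mb Q\mb y=\sum_{i\ne j}w_{i,j}^2p_{i,j}(1-p_{i,j})(y_i-y_j)^2 .
\]
For independent links and fixed $\mb y$, the error $\mb e=(\widetilde{\mb A}-\mb A)\mb y$ has independent centred entries. Hence
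\begin{equation}\label{eq:noise}
\E\|\mb e\|^2=\E(\mb 1^T\mb e)^2=\mb y^T\mb Q\mb y .
\end{equation}
The \emph{condition number}, the \emph{resistance} and the resulting network factor are
\begin{equation}\label{eq:parameters}
\Gamma=\frac{\lambda_N}{\lambda_2},\qquad
\chi=\min\{c\ge0:\mb Q\preceq c\lambda_2\mb A\},\qquad
\Lambda=\sqrt\Gamma+\chi .
\end{equation}
None of them changes when the weights are rescaled, so we impose no constraint on row sums.

\subsection{Algorithm}
The method uses two subroutines. For an integer $n\ge1$ to be chosen later, put
\begin{equation}\label{eq:mu}
\lambda=\frac{\lambda_2}2,\qquad
\mu=\min\Big\{\frac1{\sqrt{2\Gamma}},\frac1{2^{10}\chi}\Big\},\qquad
K=n\Big\lceil\frac4\mu\Big\rceil=\mathcal O(n\Lambda),
\end{equation}
where $1/0=\infty$. We have not tried to optimize constants.

\textbf{Fast, inexact averaging.} The routine $\textsc{Avg}(\mb U)$ treats each column $\mb u\in\mathbb R^N$ separately. It starts from $\bm\alpha_0=\mb 0$ and $\bm\beta_0=2\mb u$. In round $t$ the devices broadcast the entries of $\mb y_t$ and update as follows:
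\begin{equation}\label{eq:avg}
\mb y_t=\frac{\bm\alpha_t+\mu\bm\beta_t}{1+\mu},\qquad
\bm\alpha_{t+1}=\mb y_t-\frac{\mu^2}{\lambda}\widetilde{\mb A}_t\mb y_t,\qquad
\bm\beta_{t+1}=(1-\mu)\bm\beta_t+\mu\mb y_t-\frac\mu\lambda\widetilde{\mb A}_t\mb y_t .
\end{equation}
With $\mb z_t=(\bm\alpha_t+\bm\beta_t)/2$, the output is $\mb z_K$.

\textbf{Slow, accurate averaging.} The routine $\textsc{Sync}(\mb H)$ gives each device $j$ in turn a slot of $K$ rounds. At the start of the slot, device $j$ loads $\mb h_j$ into a buffer and all other devices load zero. Every device broadcasts its buffer in each round and copies into it any nonzero coordinate that it receives. At the end of the slot, every device adds $1/N$ times its buffer to its output, which is initially zero. Only one vector is in flight at a time, so packets need no label and duplicates do no harm. The routine takes $NK$ rounds.

\textbf{Shifting the gradients.} In Algorithm \ref{alg}, device $i$ keeps a moving average $\mb h_i$ of its own gradients and an estimate $\mb s_i$ of $\bar{\mb h}$. Only the difference between a new gradient and $\mb h_i$ passes through \textsc{Avg}. The errors that accumulate in $\mb s_i$ are cleared by \textsc{Sync} once every $N$ iterations.

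\begin{algorithm}[t]
\caption{Soft-Shift (device $i$ holds row $i$ of every matrix)}\label{alg}
\begin{algorithmic}
\Require Number of iterations $R$, batch size $b$, initial models $\mb X_0=\mb 1\mb x_0^T$.
\For{$k=0$ to $R-1$}
\State Each device averages $b$ stochastic gradients at its own model, giving $\mb G_k$.
\State If $k=0$, set $\mb H_0=\mb G_0$.
\State If $N$ divides $k$, overwrite $\mb S_k$ with $\textsc{Sync}(\mb H_k)$.
\State $\mb U_k=\mb G_k-\mb H_k$ and $\mb V_k=\textsc{Avg}(\mb U_k)$.
\State $\mb X_{k+1}=\mb X_k-\frac1{2L}(\mb S_k+\mb V_k)$.
\State $\mb H_{k+1}=\mb H_k+\mb U_k/\sqrt N$ and $\mb S_{k+1}=\mb S_k+\mb V_k/\sqrt N$.
\EndFor
\end{algorithmic}
\end{algorithm}

Eight vectors of length $d$ per device suffice, regardless of the number of neighbours. A device needs its own index, the round number and the tuning constants. If $\mb P$ is symmetric and the weights are equal, it does not even need to know who sent a packet. The total number of rounds is at most
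\begin{equation}\label{eq:rounds}
R(b+K)+\lceil R/N\rceil NK\le R(b+2K)+NK .
\end{equation}

\textbf{Choosing the weights.} The resistance can be minimized in closed form. For each pair with $p_{i,j}p_{j,i}>0$, let $r_{i,j}=\frac{1-p_{i,j}}{p_{i,j}}+\frac{1-p_{j,i}}{p_{j,i}}$, and suppose that these numbers are positive. Let $\mb C$ be the Laplacian with edge weights $1/r_{i,j}$. Since $\mb Q$ is the Laplacian with edge weights $a_{i,j}^2r_{i,j}$, the Cauchy--Schwarz inequality gives $(\mb y^T\mb A\mb y)^2\le(\mb y^T\mb Q\mb y)(\mb y^T\mb C\mb y)$. Therefore $\mb A\preceq\chi\lambda_2\mb C$, and $\chi\ge1/\lambda_2(\mb C)$. Equality holds for $a_{i,j}=1/r_{i,j}$, because then $\mb A=\mb Q=\mb C$. For symmetric $\mb P$ this means $w_{i,j}\propto1/(1-p_{i,j})$.

\section{Convergence Analysis}\label{sec:theory}

\subsection{Assumptions}
\textbf{Assumptions on functions.}
\begin{itemize}
\item \textbf{(Smoothness).} Every $\nabla f_i$ is $L$-Lipschitz.
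\item \textbf{(Stochastic gradients).} Given the past, the stochastic gradients of different devices are independent and unbiased, and each has variance at most $\sigma^2$.
\end{itemize}
We assume nothing about how much the $f_i$ differ. The quantity $B^2=\frac1N\sum_i\|\nabla f_i(\mb x_0)\|^2$ will appear only inside a logarithm. Under the assumptions of \cite{ye}, $B^2\le2L\Delta+\zeta^2$.

\textbf{Assumptions on communication networks.}
\begin{itemize}
\item \textbf{(Independent losses).} The masks of a round are independent of everything that precedes the broadcast. For each coordinate, the $m_{i,j}$ are independent across ordered pairs and have means $p_{i,j}$.
\item \textbf{(Symmetry in the mean).} The weights are as in Section \ref{sec:method}-A.
\end{itemize}
Masks of different coordinates may be dependent in any way. The results therefore hold for every packet size, from one coordinate to the whole vector.

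\subsection{The Two Averaging Routines}

\textbf{Lemma 1.} \textit{For every $\mb u\in\mathbb R^N$ and $t\ge0$, iteration \eqref{eq:avg} satisfies}
\[
\E\bar z_t=\bar u,\qquad
\E(\bar z_t-\bar u)^2\le\frac{\|\bm\Pi\mb u\|^2}{32N^2},\qquad
\E\|\bm\Pi\mb z_t\|^2\le2(1-\mu)^t\|\bm\Pi\mb u\|^2 .
\]

\textbf{Remark 1.} The devices agree quickly, but on a slightly wrong value. Its variance is $\mathcal O(1/N)$ times the mean square of the inputs. The unequal initialization matters here. The usual choice $\bm\alpha_0=\bm\beta_0=\mb u$ can enlarge the initial potential in the proof, and with it the variance bound, by a factor of order $\Gamma$.

Iteration \eqref{eq:avg} cannot spread a signal faster than flooding does. Lemma 1 therefore also controls the second routine.

\textbf{Lemma 2.} \textit{Let $\delta=Ne^{-n}$. For all fixed $\mb H,\mb U\in\mathbb R^{N\times d}$,}
\[
\E\|\textsc{Sync}(\mb H)-\mb 1\bar{\mb h}^T\|^2\le\delta\|\mb H\|^2,\qquad
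\E\|\bm\Pi\,\textsc{Avg}(\mb U)\|^2\le\delta\|\mb U\|^2 .
\]

\subsection{Convergence}

\textbf{Theorem 1 (Convergence of Soft-Shift).} \textit{Let $R,b\ge1$ and $n\ge2\ln\big(40N^2R^2(1+B/\sqrt{L\Delta})\big)$. Under the assumptions above,}
\begin{equation}\label{eq:main}
\frac1R\sum_{k=0}^{R-1}\E\|\nabla f(\bar{\mb x}_k)\|^2\le\frac{7L\Delta}R+\frac{12\sigma^2}{Nb}.
\end{equation}
\textit{The right-hand side also bounds the disagreement $\frac{L^2}N\E\|\bm\Pi\mb X_k\|^2$ for every $k<R$.}

Up to constants, \eqref{eq:main} is the guarantee of centralized SGD with batch size $Nb$. By the second statement, it extends to the devices' own models. Counting rounds gives the following rate.

\textbf{Corollary.} \textit{Let $n=\lceil2\ln(40N^2T^2(1+B/\sqrt{L\Delta}))\rceil$ and suppose $T\ge2NK$. Take $b=K+\lceil\sigma\sqrt{T/(NL\Delta)}\rceil$ and $R=\lfloor T/(6b)\rfloor$. Let $\hat{\mb x}$ be uniform on $\bar{\mb x}_0,\dots,\bar{\mb x}_{R-1}$, or $\mb x_0$ if $R=0$. Then at most $T$ rounds are used, and}
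\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat{\mb x})\|^2\le96\,\sigma\sqrt{\frac{L\Delta}{NT}}+168\,\frac{KL\Delta}T,
\qquad K=\mathcal O\big(n(\sqrt\Gamma+\chi)\big).
\end{equation}

Similarly, \eqref{eq:rounds} and \eqref{eq:main} show that error $\epsilon^2\le L\Delta$ is reached in
\begin{equation}\label{eq:complexity}
\mathcal O\Big(\frac{L\Delta\sigma^2}{N\epsilon^4}+(\sqrt\Gamma+\chi)\Big(\frac{L\Delta}{\epsilon^2}+N\Big)\ln\frac{N(L\Delta+B^2)}{\epsilon^2}\Big)
\end{equation}
rounds.

\textbf{Comparison with Soft-DSGD.} The terms $\kappa\tau\sigma^2$ and $\kappa\tau^2\zeta^2$ of \eqref{eq:old} are absent from \eqref{eq:rate}, and so is the term of order $T^{-2/3}$. For any weights allowed in \cite{ye}, Jensen's inequality gives $1-\sqrt\rho\le\lambda_2\le\lambda_N\le2$. Comparing $\mb Q$ and $\mb A$ edge by edge then gives
\[
\Lambda\le\sqrt{2\tau}+2\tau\max_{p_{i,j}>0}w_{i,j}(1-p_{i,j}) .
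\]
Thus $\Lambda=\mathcal O(\tau)$ always, and $\Lambda=\mathcal O(\sqrt\tau)$ when losses are sufficiently rare or the individual weights sufficiently small. Our start-up condition is $T\gtrsim nN\Lambda$, whereas the corollary in \cite{ye} requires $T\ge16L^2N\rho\tau^2$.

For example, let all $p_{i,j}=p$ and take equal weights. Then
\begin{equation}\label{eq:complete}
\Gamma=1,\qquad\chi=\frac{2(1-p)}{Np}.
\end{equation}
At $p=1/N$ we have $\Lambda\le3$. Every weight matrix allowed in \cite{ye} has $\operatorname{tr}\mb A\le1$ on this network, and so $\tau\ge N-1$. Retransmitting over a designated link likewise takes $N$ rounds on average.

\textbf{Remark 2 (One-way links).} Symmetry is needed only for acceleration. Every strongly connected $\mb P$ admits weights, positive on all links, with $\mb 1^T\mb A=\mb 0$: let $(a_{i,j})$ be a sum of directed cycles covering the links. Put $c=2(\max_i\sum_ja_{i,j}+\max_{i,j}w_{i,j})$. By Cauchy--Schwarz, $\|\mb A\mb y\|^2+\mb y^T\mb Q\mb y\le c\,\mb y^T\mb A\mb y$. Replace \eqref{eq:avg} by $\mb z_{t+1}=\mb z_t-\widetilde{\mb A}_t\mb z_t/(32c)$ with $\mb z_0=\mb u$. Each round lowers $\E\|\bm\Pi\mb z_t\|^2$ by at least $\E\,\mb z_t^T\mb A\mb z_t/(32c)$. By \eqref{eq:noise}, it raises the variance of the martingale $\bar z_t$ by at most $1/(32N^2)$ times that amount. So Lemma 1 holds with $\mu=\lambda_2(\mb A+\mb A^T)/(64c)$. Lemma 2, Theorem 1 and the inequality in \eqref{eq:rate} follow as before, with $K=n\lceil4/\mu\rceil$.

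\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the Rate}
We use the class of \emph{zero-respecting} methods \cite{carmon,lu,yuan}, which contains Soft-DSGD and Soft-Shift started at $\mb x_0=\mb 0$. Each device has a set of discovered coordinates, initially empty. In each round it queries a gradient at a point supported on this set, adds the support of the answer, and broadcasts. A device that receives the broadcast adds the sender's set to its own. The output is supported on the union of the sets. Memory, message size and knowledge of the network are unrestricted. We take each broadcast to be a single packet, as our assumptions permit.

\textbf{Theorem 2.} \textit{There are absolute constants $c,C>0$ such that the following hold whenever $L\Delta\ge C\epsilon^2\ln N$. In each part, the bound is on the number of rounds that any zero-respecting method needs to reach $\E\|\nabla f(\hat{\mb x})\|^2\le\epsilon^2$.}
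\begin{enumerate}
\item[(a)] \textit{For every $\mb P\neq\mb 0$, with $D_{\mb P}=\max_j\sum_ip_{i,j}$, there is a problem with exact gradients that requires $T\ge c(1+1/D_{\mb P})L\Delta/\epsilon^2$.}
\item[(b)] \textit{For all $1\le\Gamma_0\le N^2$, $\chi_0\ge0$ and $\sigma\ge0$, there are a weighted network with $\Gamma\le\Gamma_0$ and $\chi\le\chi_0$, and a problem on it, that require}
\[
T\ge c\Big(\frac{L\Delta\sigma^2}{N\epsilon^4}+(\sqrt{\Gamma_0}+\chi_0)\frac{L\Delta}{\epsilon^2}\Big).
\]
\end{enumerate}

\textbf{Remark 3.} The terms in $\sigma$ and $\Gamma_0$ are known \cite{arjevani,lu,yuan}, and the term in $\chi_0$ is the cost of packet loss. For $\epsilon^2\le L\Delta/N$, part (b) matches \eqref{eq:complexity} up to its logarithm. Part (a) gives optimality on each individual symmetric network for which unit weights have $\Gamma=\mathcal O(1)$, since there $\chi\le2/\lambda_2\le2\Gamma/D_{\mb P}$.

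We do not claim optimality on every network. A ring with a fixed reliability $p<1$ has $\Lambda$ of order $N^2$. If devices can afford one bit per link and packet to discard duplicates, they can repeat each broadcast $\lceil p^{-1}\ln N\rceil$ times. The loss probability then drops to at most $1/N$, and Theorem 1 applies with an overall network factor of $\mathcal O(p^{-1}N\ln N)$.

\subsection{Accurate Averaging Is Slower Than Learning}
A natural alternative to Soft-Shift would compute an accurate average at every step. The next result rules this out for linear gossip. Consider network \eqref{eq:complete} with unit weights and scalar inputs $u_i$. Call a scheme \emph{linear} if each broadcast of a device, and its output, is a linear combination of its input and its past residuals \eqref{eq:residual}. The coefficients are deterministic but may depend on the device and the round.

\textbf{Proposition.} \textit{Let $z$ be the output of device $1$ after $J\le\sqrt N/2$ rounds of a linear scheme, where $J\ge1$. For some $\mb u\in\{-1,1\}^N$,}
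\[
\E(z-\bar u)^2\ge\frac{\chi}{2N(\chi+2J)} .
\]

At $p=1/N$, the error of such a scheme cannot decay geometrically during the first $\sqrt N/2$ rounds. On the same network Soft-Shift spends $\mathcal O(n)$ communication rounds per iteration, amortized over $N$ iterations.

\section{Conclusion and Future Work}\label{sec:conclusion}
Bare broadcasts and a constant number of stored vectors suffice to reach the centralized leading term over lossy links with heterogeneous data. In the worst case, packet loss changes the network factor from $\sqrt\Gamma$ to $\sqrt\Gamma+\chi$. The results are theoretical, and the constants are too conservative to serve as practical settings. It remains open whether the logarithm and the additive $N$ in \eqref{eq:complexity} can be removed, and what the best network factor is for each individual $\mb P$ under these resource limits.

\appendix

\subsection{Proof of Lemma 1}
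\begin{proof}
Put $h=\mu^2/\lambda$. By \eqref{eq:mu}, $h\lambda_N\le1$ and $\mu<1$. Let
\[
F(\mb y)=\tfrac12\mb y^T\mb A\mb y,\qquad
\Phi_t=F(\bm\alpha_t)+\tfrac\lambda2\|\bm\Pi\bm\beta_t\|^2 .
\]
Then $F(\mb y)\ge\lambda\|\bm\Pi\mb y\|^2$ and $\Phi_0=2\lambda\|\bm\Pi\mb u\|^2$.

Condition on the state at time $t$ and drop the index. Write $\widetilde{\mb A}\mb y=\mb g+\mb e$ with $\mb g=\mb A\mb y\perp\mb 1$, and put $\mb q=(1-\mu)\bm\beta+\mu\mb y$. By \eqref{eq:noise} and $h\lambda_N\le1$,
\begin{align*}
\E F(\bm\alpha_{t+1})&\le F(\mb y)-\tfrac h2\|\mb g\|^2+\tfrac h2\mb y^T\mb Q\mb y,\\
\tfrac\lambda2\E\|\bm\Pi\bm\beta_{t+1}\|^2&\le\tfrac\lambda2\|\bm\Pi\mb q\|^2-\mu\langle\mb g,\mb q\rangle+\tfrac h2\|\mb g\|^2+\tfrac h2\mb y^T\mb Q\mb y .
\end{align*}
We bound the terms on the right. Convexity gives
\[
\tfrac\lambda2\|\bm\Pi\mb q\|^2\le(1-\mu)\tfrac\lambda2\|\bm\Pi\bm\beta\|^2+\tfrac\mu2F(\mb y).
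\]
Since $\mu(\bm\beta-\mb y)=\mb y-\bm\alpha$, we have $\mu\mb q=\mu\mb y+(1-\mu)(\mb y-\bm\alpha)$. Using $\langle\mb g,\mb y\rangle=2F(\mb y)$ and the convexity of $F$,
\[
-\mu\langle\mb g,\mb q\rangle\le-2\mu F(\mb y)+(1-\mu)\big(F(\bm\alpha)-F(\mb y)\big).
\]
By \eqref{eq:parameters}, $\mb y^T\mb Q\mb y\le4\chi\lambda F(\mb y)$, so $h\,\mb y^T\mb Q\mb y\le4\mu^2\chi F(\mb y)\le\frac\mu4F(\mb y)$. Adding these bounds and taking full expectations yields
\[
\E\Phi_{t+1}\le(1-\mu)\E\Phi_t-\tfrac\mu4\E F(\mb y_t).
\]
Hence $\E\Phi_t\le(1-\mu)^t\Phi_0$ and $\sum_t\E F(\mb y_t)\le4\Phi_0/\mu$. The third claim follows because $\|\bm\Pi\mb z_t\|^2\le\frac12(\|\bm\Pi\bm\alpha_t\|^2+\|\bm\Pi\bm\beta_t\|^2)\le\Phi_t/\lambda$.

Adding the two updates in \eqref{eq:avg} gives $\mb z_{t+1}=\mb z_t-\frac{\mu(1+\mu)}{2\lambda}\widetilde{\mb A}_t\mb y_t$. As $\mb 1^T\mb A=\mb 0$, the average $\bar z_t$ is a martingale started at $\bar u$. By \eqref{eq:noise},
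\[
\E(\bar z_t-\bar u)^2\le\frac{\mu^2}{\lambda^2}\cdot\frac{4\chi\lambda}{N^2}\cdot\frac{4\Phi_0}\mu
=\frac{32\mu\chi\|\bm\Pi\mb u\|^2}{N^2}\le\frac{\|\bm\Pi\mb u\|^2}{32N^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
The second claim follows by summing Lemma 1 over the columns, since $2(1-\mu)^K\le2e^{-4n}\le\delta$.

For the first claim, fix the slot of device $j$ and a coordinate in which $\mb h_j$ is nonzero. Zero coordinates cause no error. Split the slot into $n$ blocks of $\lceil4/\mu\rceil$ rounds. Condition on the set $\mathcal I$ of devices that hold the value at the start of a block, and let $\mathcal I'\supseteq\mathcal I$ be that set at its end. Let $s,s'$ be their sizes, and put $\varphi=(N-s)/s$ and $\varphi'=(N-s')/s'$. Then $\varphi'\le\varphi$.

For the analysis only, run \eqref{eq:avg} with the masks of this block on the indicator vector $\mb u$ of $\mathcal I$, and call the result $\mb z$. A device outside $\mathcal I$ keeps zero states until it hears a device with a nonzero state. Therefore $\mb z$ vanishes outside $\mathcal I'$, and Cauchy--Schwarz gives
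\[
\|\bm\Pi\mb z\|^2=\|\mb z\|^2-N\bar z^2\ge\frac{N^2\bar z^2}{s'}-N\bar z^2=N\bar z^2\varphi' .
\]
We have $\bar u=s/N$ and $\|\bm\Pi\mb u\|^2=s(N-s)/N$. By Lemma 1 and Chebyshev's inequality, the event $\bar z<s/(2N)$ has probability at most $1/(8s)\le1/8$. Outside this event, $\varphi'\le4N\|\bm\Pi\mb z\|^2/s^2$. Applying Lemma 1 again,
\[
\E\varphi'\le\big(\tfrac18+8e^{-4}\big)\varphi\le\varphi/e .
\]
Initially $\varphi<N$, and the number of devices without the value is always at most $N\varphi$. After $n$ blocks its expectation is thus at most $N^2e^{-n}$.

Summing over coordinates, the matrix of buffers at the end of slot $j$ differs from $\mb 1\mb h_j^T$ by at most $N^2e^{-n}\|\mb h_j\|^2$ in expected squared norm. The output is the average of these $N$ matrices. By convexity, its expected squared error is at most $Ne^{-n}\|\mb H\|^2$.
\end{proof}

\subsection{Proof of Theorem 1}
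\begin{proof}
For a random $N\times d$ matrix write $|\mb U|=(\E\|\mb U\|^2/N)^{1/2}$, and for a random vector in $\mathbb R^d$ write $|\mb u|=(\E\|\mb u\|^2)^{1/2}$. Both $|\bar{\mb u}|$ and $|\bm\Pi\mb U|$ are at most $|\mb U|$. For a sequence, let $\rms{\mb U}=(\frac1R\sum_{k<R}|\mb U_k|^2)^{1/2}$. All of these satisfy the triangle inequality. All quantities below are finite, by induction on $k$, because the gradients are Lipschitz and each routine's output is bounded by a constant times its input. The routines use fresh masks, so Lemmas 1 and 2 apply conditionally on their inputs.

The symbol $\mb S_k$ denotes the value used in the model update. Put $\mb d_k=\bar{\mb s}_k+\bar{\mb v}_k$, so that $\bar{\mb x}_{k+1}=\bar{\mb x}_k-\mb d_k/(2L)$. Define
\[
D=\rms{\mb d},\qquad M=\max_{k<R}|\mb G_k|,\qquad Z=L\max_{k<R}|\bm\Pi\mb X_k|,\qquad\nu=\frac\sigma{\sqrt{Nb}} .
\]
Let $\mb F_k$ have rows $\nabla f_i(\bar{\mb x}_k)$, and put $\bm\Xi_k=\mb G_k-\mb F_k$. The assumptions on functions give
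\begin{equation}\label{eq:xi}
|\bm\Xi_k|\le\sqrt N\nu+Z,\qquad|\bar{\bm\xi}_k|\le\nu+Z,\qquad|\mb F_{k+1}-\mb F_k|\le\tfrac12|\mb d_k| .
\end{equation}
Let $k^\circ=N\lfloor k/N\rfloor$ be the time of the latest call of \textsc{Sync}. Then
\begin{equation}\label{eq:epoch}
\mb S_k=\mb S_{k^\circ}+\frac1{\sqrt N}\sum_{j=k^\circ}^{k-1}\mb V_j,\qquad
\mb H_k=\mb H_{k^\circ}+\frac1{\sqrt N}\sum_{j=k^\circ}^{k-1}\mb U_j .
\end{equation}

\emph{Step 1: disagreement and flooding errors.} Each $\mb H_k$ is a fixed convex combination of $\mb G_0,\dots,\mb G_k$. Hence $|\mb H_k|\le M$ and $|\mb U_k|\le2M$. By Lemma 2,
\[
|\bm\Pi\mb S_{k^\circ}|\le\sqrt\delta M,\qquad
|\bar{\mb s}_{k^\circ}-\bar{\mb h}_{k^\circ}|\le\sqrt\delta M,\qquad
|\bm\Pi\mb V_k|\le2\sqrt\delta M .
\]
With \eqref{eq:epoch}, this gives $|\bm\Pi(\mb S_k+\mb V_k)|\le(3+2\sqrt N)\sqrt\delta M\le5\sqrt{N\delta}M$. Put $\omega=5R\sqrt{N\delta}$. Since $\bm\Pi\mb X_0=\mb 0$,
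\begin{equation}\label{eq:Z}
Z\le\tfrac12\omega M,\qquad\sqrt\delta M\le\tfrac14\omega M .
\end{equation}
The condition on $n$ implies $\omega\le[8NR(1+B/\sqrt{L\Delta})]^{-1}$. By \eqref{eq:xi} and $|\mb F_0|=B$,
\[
M\le B+\tfrac12RD+\sqrt N\nu+\tfrac12\omega M .
\]
So $M\le2B+RD+2\sqrt N\nu$, and therefore
\begin{equation}\label{eq:omega}
\omega M\le\sqrt{L\Delta/R}+\tfrac18D+\tfrac12\nu .
\end{equation}

\emph{Step 2: the inputs of} \textsc{Avg}. We have $\mb U_0=\mb 0$ and
\[
\mb U_{k+1}=(1-N^{-1/2})\mb U_k+\mb G_{k+1}-\mb G_k .
\]
The sequence $\mb U$ is thus linear in $\mb G=\mb F+\bm\Xi$. The part due to $\bm\Xi$ is $\bm\Xi_k$ minus a convex combination of $\bm\Xi_0,\dots,\bm\Xi_k$. By \eqref{eq:xi}, its norm is at most $2\sqrt N(\nu+Z)$. The part due to $\mb F$ is $\sum_{j<k}(1-N^{-1/2})^{k-1-j}(\mb F_{j+1}-\mb F_j)$. Its kernel has total mass at most $\sqrt N$. Young's convolution inequality and \eqref{eq:xi} now give
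\begin{equation}\label{eq:U}
\rms{\mb U}\le\sqrt N\big(2\nu+2Z+\tfrac12D\big).
\end{equation}

\emph{Step 3: the error in the search direction.} Let $\bm\eta_k=\bar{\mb v}_k-\bar{\mb u}_k$. By \eqref{eq:epoch},
\[
\mb d_k-\nabla f(\bar{\mb x}_k)=\bar{\bm\xi}_k+(\bar{\mb s}_{k^\circ}-\bar{\mb h}_{k^\circ})+\bm\theta_k,\qquad
\bm\theta_k=\bm\eta_k+\frac1{\sqrt N}\sum_{j=k^\circ}^{k-1}\bm\eta_j .
\]
By Lemma 1, the $\bm\eta_j$ are martingale differences, hence orthogonal, and $|\bm\eta_j|^2\le|\mb U_j|^2/(32N)$. Each index $j$ occurs in fewer than $N$ of the sums above, with squared coefficient $1/N$. Therefore
\[
\rms{\bm\theta}^2\le2\rms{\bm\eta}^2\le\frac{\rms{\mb U}^2}{16N}.
\]
By \eqref{eq:U}, $\rms{\bm\theta}\le\frac12\nu+\frac12Z+\frac18D$. Combining this with \eqref{eq:xi}, \eqref{eq:Z} and \eqref{eq:omega},
\begin{equation}\label{eq:direction}
\rms{\mb d-\nabla f(\bar{\mb x})}\le\tfrac32(\nu+Z)+\sqrt\delta M+\tfrac18D
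\le\tfrac32\nu+\omega M+\tfrac18D
\le2\nu+\sqrt{L\Delta/R}+\tfrac14D .
\end{equation}

\emph{Step 4: descent.} Smoothness and the polarization identity give, on every sample path,
\[
4L\big(f(\bar{\mb x}_{k+1})-f(\bar{\mb x}_k)\big)\le-\|\nabla f(\bar{\mb x}_k)\|^2-\tfrac12\|\mb d_k\|^2+\|\mb d_k-\nabla f(\bar{\mb x}_k)\|^2 .
\]
Average over $k<R$, take expectations and insert \eqref{eq:direction}:
\[
\rms{\nabla f(\bar{\mb x})}^2+\tfrac12D^2\le\frac{4L\Delta}R+12\nu^2+\frac{3L\Delta}R+\tfrac3{16}D^2 .
\]
Writing $\mathcal E=7L\Delta/R+12\nu^2$, we obtain $\rms{\nabla f(\bar{\mb x})}^2+\frac5{16}D^2\le\mathcal E$, which proves \eqref{eq:main}. It also shows that each of the three terms on the right of \eqref{eq:omega} is at most $\frac12\sqrt{\mathcal E}$. Then \eqref{eq:Z} gives $Z^2\le\mathcal E$.
\end{proof}

\subsection{Proof of the Corollary}
\begin{proof}
Since $b\ge K$, the round count \eqref{eq:rounds} is at most $3bR+NK\le T$. If $R\ge1$, then $T/(12b)\le R\le T$, and Theorem 1 bounds the error by $84L\Delta b/T+12\sigma^2/(Nb)$. If $R=0$, the same bound holds because $\|\nabla f(\mb x_0)\|^2\le2L\Delta\le12L\Delta b/T$. The result follows from
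\[
\sigma\sqrt{T/(NL\Delta)}\le b\le2K+\sigma\sqrt{T/(NL\Delta)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
We use two published results.

(i) By \cite[Lemmas 1--3]{carmon}, there is an absolute constant $\ell$ such that, for each $m$, some function $F=\phi_1(x_1)+\sum_{k=2}^m\phi_k(x_{k-1},x_k)$ on $\mathbb R^m$ has the following properties. Each $\phi_k$ has an $\ell$-Lipschitz gradient. For $k\ge2$, $\nabla\phi_k=\mb 0$ whenever $x_{k-1}=0$. Moreover, $F(\mb 0)-\inf F\le12m$, and $\|\nabla F(\mb x)\|\ge1$ whenever $x_m=0$.

(ii) By \cite[Theorem 1]{arjevani}, if $L\Delta/\epsilon^2$ exceeds an absolute constant, there are an $L$-smooth function with initial gap at most $\Delta$ and an unbiased oracle of variance at most $\sigma^2$ for which zero-respecting methods need $\Omega(L\Delta\sigma^2/\epsilon^4)$ queries to reach $\E\|\nabla f\|\le\epsilon$.

As in \cite{lu,yuan}, we divide $F$ between two disjoint sets of devices $\mathcal V_0,\mathcal V_1$, each of size at least $N/12$. Let $F_0$ and $F_1$ be the sums of the even and the odd terms. The terms within each sum use disjoint coordinates, so both sums are $\ell$-smooth. Put $s=24\ell\epsilon/L$ and $m=\lfloor L\Delta/(576\ell\epsilon^2)\rfloor$. Set
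\[
f_i(\mb x)=\frac N{|\mathcal V_a|}\,2\epsilon s\,F_a(\mb x/s)\quad\text{for }i\in\mathcal V_a,
\]
and $f_i=0$ for all other devices. Every $f_i$ is $L$-smooth, $f(\mb 0)-\inf f\le\Delta$, and $\|\nabla f(\mb x)\|\ge2\epsilon$ when $x_m=0$. A successful method must therefore discover coordinate $m$ with probability greater than $1/2$. For $C$ large enough, $m\ge2+\log_2N$.

A device can discover coordinate $k\ge2$ by a query only if it holds $\phi_k$ and already has coordinate $k-1$. Tracing backwards, the discovery of coordinate $m$ requires a walk of successful transmissions, in strictly increasing rounds, that passes between $\mathcal V_0$ and $\mathcal V_1$ at least $m-1$ times. In particular,
\begin{equation}\label{eq:distance}
T\ge(m-1)\operatorname{dist}(\mathcal V_0,\mathcal V_1).
\end{equation}

\emph{Part (a).} Split the devices as evenly as possible. Then \eqref{eq:distance} gives $T\ge m-1$. The expected number of walks with $m-1$ successful transmissions within $T$ rounds is at most
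\[
N\binom T{m-1}D_{\mb P}^{\,m-1}\le N\Big(\frac{eTD_{\mb P}}{m-1}\Big)^{m-1}.
\]
If $T\le(m-1)/(2eD_{\mb P})$, this is at most $N2^{1-m}\le1/2$, and the method fails. Part (a) follows.

\emph{Part (b).} It suffices to obtain each of the three terms on some admissible network and to select the instance for the largest term.

For the term in $\sigma$, take the reliable complete network and give every device the problem in (ii). In $T$ rounds the devices make at most $NT$ queries, and the output counts as one more.

For the term in $\chi_0>0$, take network \eqref{eq:complete} with $p=2/(2+N\chi_0)$. It has $\Gamma=1$, $\chi=\chi_0$ and $D_{\mb P}\le2/\chi_0$, so part (a) applies.

For the term in $\Gamma_0$, part (a) on the reliable complete network covers $\Gamma_0<54$. Otherwise let $q=\lfloor\sqrt{\Gamma_0/6}\rfloor\ge3$. Arrange the devices in a row of $q$ groups, with sizes between $r=\lfloor N/q\rfloor$ and $2r$. Join devices in the same or adjacent groups by reliable links of unit weight. Then $\chi=0$ and $\lambda_N\le12r$. A zero-sum vector supported on one group is an eigenvector with eigenvalue at least $r$. The orthogonal complement of these vectors consists of the vectors that are constant on groups. Let $\mb y\perp\mb 1$ be such a vector, with group values $c_1,\dots,c_q$ of mean $\bar c$. A path on $q$ vertices has spectral gap at least $4/q^2$, so
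\[
\mb y^T\mb A\mb y\ge r^2\sum_{g<q}(c_g-c_{g+1})^2\ge\frac{4r^2}{q^2}\sum_g(c_g-\bar c)^2\ge\frac{2r}{q^2}\|\mb y\|^2 .
\]
Hence $\Gamma\le6q^2\le\Gamma_0$. Let $\mathcal V_0$ and $\mathcal V_1$ be the first and the last $\lfloor q/3\rfloor$ groups. Each contains at least $N/12$ devices, and their distance is at least $q/3$. Now \eqref{eq:distance} completes the proof.
\end{proof}

\subsection{Proof of the Proposition}
\begin{proof}
Draw $\mb u$ uniformly from $\{-1,1\}^N$. It suffices to prove the bound on average over $\mb u$. Let $\mb y^t$ be the broadcast in round $t=1,\dots,J$, and put $\mb e^t=(\widetilde{\mb A}_t-\mb A)\mb y^t$. The variables $u_i$ and $e_i^t$ are centred and pairwise uncorrelated, and
\[
\E(e_i^t)^2=p(1-p)\,\E\sum_j(y_i^t-y_j^t)^2\ge p(1-p)\,\E\|\bm\Pi\mb y^t\|^2 .
\]

The residual of device $i$ is $Np\,y_i^t+o_i^t$, where $o_i^t=e_i^t-p\sum_jy_j^t$. By induction, $y_i^t$ equals $g_i^tu_i$ plus a fixed linear combination of $o_i^1,\dots,o_i^{t-1}$, for some constant $g_i^t$. A second induction shows that every $o_i^t$ is a fixed linear combination of the variables
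\[
\tilde e_k^{\,s}=e_k^s-p\sum_jg_j^su_j,\qquad s\le t,\quad1\le k\le N .
\]
This has two consequences.

First, $z$ is a multiple of $u_1$ plus $\sum_{k,t}a_k^t\tilde e_k^{\,t}$, for some constants $a_k^t$. Put $A_t=\sum_ka_k^t$. For $i\ne1$, the coefficient of $u_i$ in $z$ is $c_i=-p\sum_tA_tg_i^t$.

Second, the matrix of coefficients of $\mb u$ in $\bm\Pi\mb y^t$ differs from $\operatorname{diag}(\mb g^t)$ by a matrix of rank at most $t$. Let $\mathcal I_t$ index the $t$ largest values of $|g_i^t|$. By the Eckart--Young theorem, $\E\|\bm\Pi\mb y^t\|^2\ge\sum_{i\notin\mathcal I_t}(g_i^t)^2$.

Let $\mathcal I$ be the complement of $\{1\}\cup\mathcal I_1\cup\dots\cup\mathcal I_J$. Then $|\mathcal I|\ge N-2J^2\ge N/2$. We have $\sum_k(a_k^t)^2\ge A_t^2/N$ and $c_i^2\le p^2J\sum_t(A_tg_i^t)^2$. Using \eqref{eq:complete}, it follows that
\[
\E(z-\bar u)^2\ge\sum_{i\in\mathcal I}\Big[\Big(c_i-\frac1N\Big)^2+\frac{p(1-p)}N\sum_t(A_tg_i^t)^2\Big]
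\ge\sum_{i\in\mathcal I}\Big[\Big(c_i-\frac1N\Big)^2+\frac\chi{2J}c_i^2\Big].
\]
Minimizing over $c_i$ shows that each summand is at least $\chi/(N^2(\chi+2J))$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{lu} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{Proc. ICML}, 2021.
\bibitem{yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, ``Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{ye} H. Ye, L. Liang, and G. Y. Li, ``Decentralized federated learning with unreliable communications,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 16, 2022; arXiv:2108.02397.
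\bibitem{fagnani} F. Fagnani and S. Zampieri, ``Average consensus with packet drop communication,'' \emph{SIAM J. Control Optim.}, vol. 48, 2009.
\bibitem{morral} G. Morral, P. Bianchi, and G. Fort, ``Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks,'' arXiv:1410.6956.
\bibitem{hadjicostis} C. N. Hadjicostis, N. H. Vaidya, and A. D. Dom\'inguez-Garc\'ia, ``Robust distributed average consensus via exchange of running sums,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{kungurtsev} V. Kungurtsev, M. Morafah, T. Javidi, and G. Scutari, ``Decentralized asynchronous non-convex stochastic optimization on directed graphs,'' arXiv:2110.10406.
\bibitem{rfast} Z. Zhu \emph{et al.}, ``Robust fully-asynchronous methods for distributed training over general architecture,'' arXiv:2307.11617.
\bibitem{carnevale} G. Carnevale, N. Bastianello, G. Notarstefano, and R. Carli, ``ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks,'' arXiv:2309.14142.
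\bibitem{ridgley} I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, ``Self-healing first-order distributed optimization with packet loss,'' arXiv:2308.07246.
\bibitem{pulm} L. Liang, Y. Song, and K. Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{vaswani} S. Vaswani, F. Bach, and M. Schmidt, ``Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{even} M. Even \emph{et al.}, ``A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{frasca} P. Frasca and J. M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol. 49, 2013; arXiv:1111.4572.
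\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NeurIPS}, 2013.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\end{thebibliography}
\end{document}
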